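# Optimal Error Guarantees for Low-Rank Tensor Sequential Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor learning often proceeds by truncating an unconstrained estimate, one mode at a time. Yu, Cheng and Liu (2015) proved that for third-order tensors this step multiplies the distance to a low-rank target by at most 8. The standard quasi-optimality bound gives $1+\sqrt d$ at order $d$. In this paper, we show that the optimal factor is $(\sqrt d+\sqrt{d+4})/2$ for every order $d\ge3$ and every rank $R\ge3$. For third-order tensors it equals $2.188\ldots$ We also determine the largest neighborhood of the target in which the factor is bounded independently of the order. Its radius is $\sigma/\sqrt2$, where $\sigma$ is the smallest nonzero singular value of the target's unfoldings. At distance $\epsilon$ inside this neighborhood, the worst squared error over all orders is exactly $\sigma^2-\sigma\sqrt{\sigma^2-2\epsilon^2}$. The analysis also gives a criterion for truncation to reduce the error, with no dependence on the condition number.

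## 1. Introduction

Many tensor learning algorithms alternate between fitting the data and restoring a low-rank structure. One example is the online algorithm ALTO of Yu et al. (2015). Its second step, *low-rank Tensor Sequential Mapping* (TSM), is the sequentially truncated higher-order SVD of Vannieuwenhoven et al. (2012). Low-rank tensors do not form a convex set, so this step can move an estimate away from the target.

Yu et al. (2015) give two guarantees on this effect. Their Proposition 3 says that TSM enlarges the error of a third-order tensor by a factor of at most 8. Their Proposition 2 says that truncating a matrix does not enlarge the error if the input is close to a well-conditioned target and the noise is spread over enough directions. The factor 8 can be lowered to $1+\sqrt d$ by the triangle inequality and the $\sqrt d$-quasi-optimality of the truncation (De Lathauwer et al., 2000; Vannieuwenhoven et al., 2012). This route goes no further, since Fahrbach & Ghadiri (2025) showed that $\sqrt d$ is tight.

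In this paper, we analyze the distance to the target directly and obtain the optimal factor. For $d=3$, it replaces both $8$ and $1+\sqrt3\approx2.732$ by $(\sqrt3+\sqrt7)/2\approx2.189$. The main tool is a matrix inequality that charges the loss in each mode to the noise that survives *all* the truncations.

We then extend the near-convexity guarantee from matrices to tensors of any order. The bound is optimal among bounds that do not depend on the order, and so is the radius on which it holds. Sequential truncation is essential here: the ordinary truncated higher-order SVD (HOSVD) has no such radius.

## 2. Low-Rank Tensor Sequential Mapping

### 2.1. Preliminaries

All tensors are real, have order $d\ge2$, and have all dimensions at least $R$. The norm $\|\cdot\|$ is the Frobenius norm, $\sigma_i(\cdot)$ is the $i$-th largest singular value, and $t_+=\max\{t,0\}$. Projectors are orthogonal, and $\mathbf P^\perp=\mathbf I-\mathbf P$.

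**Unfolding and $n$-Rank.** The mode-$k$ unfolding of $\mathcal A$ is $\mathcal A_{(k)}$. The ranks of the $d$ unfoldings are the $n$-ranks of $\mathcal A$. The mode product is defined by $(\mathcal A\times_k\mathbf P)_{(k)}=\mathbf P\mathcal A_{(k)}$, and it increases none of the $n$-ranks.

**Sequential Mapping.** Set $\mathcal W_0=\mathcal W$. For $k=1,\dots,d$, let $\mathbf P_k$ project onto $R$ leading left singular vectors of $(\mathcal W_{k-1})_{(k)}$, and set $\mathcal W_k=\mathcal W_{k-1}\times_k\mathbf P_k$. Then $\mathrm{TSM}(\mathcal W,R)=\mathcal W_d$.

**Truncated HOSVD.** This is the same procedure with every $\mathbf P_k$ computed from $\mathcal W_{(k)}$. All results below hold however ties between singular values are broken.

**Expansion Function.** For $t>0$ let
$$C(t)=\frac{\sqrt t+\sqrt{t+4}}2 .$$
Equivalently, $\lambda=C(t)^2$ is the root larger than 1 of $(\lambda-1)^2=t\lambda$.

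### 2.2. General Framework

Let $\mathcal T$ be a low-rank target, $\mathcal W$ an arbitrary estimate, and $\widehat{\mathcal W}$ its truncation. We write
$$\epsilon=\|\mathcal W-\mathcal T\|,\qquad \nu=\|\mathcal W-\widehat{\mathcal W}\|.$$
Our goal is to bound $\|\widehat{\mathcal W}-\mathcal T\|$ without any statistical assumption on $\mathcal W-\mathcal T$.

### 2.3. Theoretical Analysis of TSM

We state the results here. The upper bounds are proved in Appendix A, and the matching examples are given in Section 3.

**Proposition 1 (Optimal Approximation Guarantee).** *Let all $n$-ranks of $\mathcal T$ be at most $R$.*

*(a) Both TSM and truncated HOSVD satisfy*
$$\|\widehat{\mathcal W}-\mathcal T\|\le\frac{\sqrt d+\sqrt{d+4}}2\,\epsilon .$$
*For every $d\ge3$ and $R\ge3$, no smaller constant is valid for either method.*

*(b) If all $n$-ranks of $\mathcal T$ are at most $r$, where $1\le r\le R\le(1+\sqrt d)\,r$, then TSM satisfies $\|\widehat{\mathcal W}-\mathcal T\|\le C(dr/R)\,\epsilon$. For each $d\ge3$, this is optimal in the limit $r\to\infty$ with $r/R$ fixed.*

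*(c) If $R=1$, the optimal constant for TSM is $C(1)=(1+\sqrt5)/2$ at every order $d\ge2$.*

The factor in (a) grows like $\sqrt d$. The next proposition shows that this growth disappears near the target. Suppose that all $n$-ranks of $\mathcal T$ equal $R$, and let $\sigma=\min_k\sigma_R(\mathcal T_{(k)})$. For $\epsilon<\sigma/\sqrt2$ define
$$\psi_n=\sigma^2\left[1-\left(\frac{1+(1-2\epsilon^2/\sigma^2)^{1/n}}2\right)^{n}\right],\qquad \psi_\infty=\sigma^2-\sigma\sqrt{\sigma^2-2\epsilon^2}.$$
Convexity of $t\mapsto t^n$ and the AM–GM inequality give $\epsilon^2\le\psi_n\le\psi_\infty\le2\epsilon^2$. Moreover, $\psi_n\to\psi_\infty$ as $n\to\infty$, and $\psi_n=\epsilon^2+\frac{n-1}{2n}\epsilon^4/\sigma^2+O(\epsilon^6/\sigma^4)$.

**Proposition 2 (Near-Convexity at Every Order).** *Let all $n$-ranks of $\mathcal T$ equal $R$, let $\epsilon<\sigma/\sqrt2$, and put $\delta=(\psi_{d+1}-\epsilon^2)^{1/2}$. Then TSM satisfies*
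$$\|\widehat{\mathcal W}-\mathcal T\|^2\;\le\;\epsilon^2-\nu(\nu-2\delta)\;\le\;\psi_{d+1}\;\le\;\sigma^2-\sigma\sqrt{\sigma^2-2\epsilon^2}.$$
*In particular, TSM does not increase the error if $\nu^2\ge8\epsilon^4/\sigma^2$. When $d=2$ or $R=1$, one may replace $\psi_{d+1}$ by $\psi_d$ throughout.*

The last proposition shows that the bound, the radius and the choice of algorithm are all necessary.

**Proposition 3 (Limits of Near-Convexity).**

*(a) For all $d\ge2$, $R\ge1$ and $0<\epsilon<\sigma/\sqrt2$, there is an instance on which TSM has squared error $\psi_d$. Hence $\psi_\infty$ is the exact supremum over all orders.*

*(b) For every $\rho>1/\sqrt2$ there is $c>0$ such that, for all $d\ge3$ and $R\ge3$, some instance with $0<\epsilon\le\rho\sigma$ has TSM error at least $c\sqrt d\,\epsilon$.*

*(c) For any fixed $\epsilon,\sigma>0$, there are instances with $R=1$ on which the error of truncated HOSVD tends to $\sigma$ as $d\to\infty$.*

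### 2.4. Applications to Online Tensor Learning

**One Step of ALTO.** ALTO compresses $\mathcal W$ with orthonormal bases $\mathbf V_1,\dots,\mathbf V_d$, applies TSM to the core, and maps the result back. Let $\Omega\mathcal A=\mathcal A\times_1\mathbf V_1\mathbf V_1^\top\cdots\times_d\mathbf V_d\mathbf V_d^\top$. The compressed target has $n$-ranks at most $R$, and the output lies in the range of $\Omega$. So for every choice of the bases, Proposition 1(a) gives
$$\|\mathcal W^{\rm new}-\mathcal T\|^2\le\|\Omega^\perp\mathcal T\|^2+C(d)^2\,\|\Omega(\mathcal W-\mathcal T)\|^2 .$$
For $d=3$ the coefficient is $(5+\sqrt{21})/2\approx4.79$, whereas the factor 8 would give 64.

**Noise Reduction.** Let $\mathcal W=\mathcal W^\circ+\mathcal E$, where $\mathcal W^\circ$ has $n$-ranks at most $R$. Suppose that some unfolding of $\mathcal E$ has $N$ singular values of size at least $\sigma_e$. The $n$-ranks of $\widehat{\mathcal W}-\mathcal W^\circ$ are at most $2R$, so the Eckart–Young theorem gives $\nu^2\ge(N-2R)\sigma_e^2$. By Proposition 2, TSM does not increase the error when
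$$N-2R\ge\frac{8\epsilon^4}{\sigma^2\sigma_e^2}\qquad\text{and}\qquad\sigma>\sqrt2\,\epsilon .$$
Proposition 2 of Yu et al. (2015) covers only matrices and requires $\sigma\ge4\epsilon$. Its first condition has an additional factor of at least $\|\mathcal T\|^2/\sigma^2\ge R$. Its printed statement has no rank hypothesis on $\mathcal W^\circ$; we include one because an unrestricted $\mathcal W^\circ$ can cancel $\mathcal E$.

### 2.5. Discussion

Two works are closest to Proposition 1. Shen & Li (2018) found the optimal expansion factor for hard thresholding of vectors, which is $C(t)$ for a sparsity ratio $t\le1$. The function $C$, and the optimization over the discarded entries behind identity (1) below, come from their analysis. Multiplying such factors across modes would give $C(1)^d$, whereas we obtain $C(d)$. Fahrbach & Ghadiri (2025) proved that the approximation ratio $\sqrt d$ is tight for both truncation methods. Section 3.1 adapts their device of a single entry that displaces one component in every mode, and combines it with the extremal weights of Shen & Li.

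Other bounds hold under different hypotheses. Gao et al. (2023) obtain the factor $1+d/\sqrt{d+1}$, which exceeds $C(d)$, for perturbations in the tangent cone. Luo, Han & Zhang (2020) bound the matrix error by $\sqrt5$ times the norm of the best rank-$R$ approximation of the noise. Luo, Raskutti, Yuan & Zhang (2020) give blockwise bounds for higher-order orthogonal iteration. The last two results measure the noise differently and can be stronger than ours when it is diffuse.

For Proposition 2, the split into removed noise and second-order bias follows Yu et al. (2015). The closest tensor result we know is a lemma of Cai et al. (2021). It bounds the HOSVD error by $\epsilon+c_d\,\epsilon^2/\sigma$, with $c_d$ depending on the order, when every unfolding of the noise has spectral norm at most $\sigma/8$. Proposition 3(c) shows that a dependence on the order is unavoidable for that method. At rank one, the coefficient $\frac{d-1}{2d}$ in $\psi_d$ agrees with the maximal curvature $\sqrt{2(d-1)/d}$ of the Segre manifold computed by Breiding & Eggleston (2023).

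## 3. Worst-Case Instances

We now prove the lower bounds. Throughout, $\mathbf e_i$ denotes a standard basis vector.

### 3.1. Optimality in Proposition 1

Let $d\ge3$ and $3\le r\le R$. Take an integer $m\ge1$ with $m<r$ and $m\le(r-m)(r-m-1)$, and put $\ell=R-r+m$. Index each mode by a disjoint union $A\cup D\cup G$ with $|A|=r-m$, $|D|=m$ and $|G|=\ell$. Give each $i\in D$ its own ordered pair $(a_i,a_i')$ of distinct elements of $A$. We use three kinds of positions:

- *Anchors* are the positions $(a,\dots,a)$ with $a\in A$.
- *Decoys* are the positions $(g,\dots,g)$ with $g\in G$.
- *Spoke* $(k,i)$, for $1\le k\le d$ and $i\in D$, has index $i$ in mode $k$, index $a_i$ in mode $k+1$ (cyclically), and index $a_i'$ in the other modes.

Any two of these positions differ in at least two coordinates. Hence every unfolding of a tensor supported on them has orthogonal rows, and truncation keeps the $R$ longest rows.

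Let $\lambda=C(dm/\ell)^2$ and $b>1$. Let $\mathcal W$ equal $b$ on anchors and decoys and $1$ on spokes. Let $\mathcal T$ equal $b$ on anchors and $\lambda/(\lambda-1)$ on spokes. All other entries are zero. The target uses only indices in $A\cup D$, so its $n$-ranks are at most $r$.

At each step of either method, the $R$ rows indexed by $A\cup G$ have norm at least $b$, and the other rows have norm 1. So exactly the spokes are deleted. Since $dm=\ell(\lambda-1)^2/\lambda$,
$$\frac{\|\widehat{\mathcal W}-\mathcal T\|^2}{\epsilon^2}=\frac{\ell b^2+dm\lambda^2/(\lambda-1)^2}{\ell b^2+dm/(\lambda-1)^2}=\frac{b^2+\lambda}{b^2+1/\lambda}\longrightarrow\lambda\qquad(b\downarrow1).$$
The choice $r=R$, $m=1$ proves optimality in (a). The choice $m=r-\lceil\sqrt r\rceil$ gives $m/\ell\to r/R$ and proves optimality in (b).

For (c), let $\varphi=C(1)$, $\mathcal W=b\,\mathbf e_1^{\otimes d}+\mathbf e_2^{\otimes d}$ and $\mathcal T=\varphi\,\mathbf e_2^{\otimes d}$. The output is $b\,\mathbf e_1^{\otimes d}$, and the squared ratio $(b^2+\varphi^2)/(b^2+\varphi^{-2})$ tends to $\varphi^2$ as $b\downarrow1$. ∎

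### 3.2. Proof of Proposition 3

**(a)** Choose $\alpha\in(0,\pi/4)$ with $\cos^d2\alpha=1-2\epsilon^2/\sigma^2$. Put $\mathbf a_\pm=\cos\alpha\,\mathbf e_1\pm\sin\alpha\,\mathbf e_2$ and, for $R=1$,
$$\mathcal T=\sigma\,\mathbf a_+^{\otimes d},\qquad\mathcal W=\tfrac\sigma2\left(\mathbf a_+^{\otimes d}+\mathbf a_-^{\otimes d}\right).$$
Then $\|\mathcal W-\mathcal T\|=\epsilon$. Suppose that the first $k-1$ steps keep $\mathbf e_1$. Up to a common factor and zero columns, the two rows at step $k$ are
$$\cos\alpha\,\big(\mathbf a_+^{\otimes(d-k)}+\mathbf a_-^{\otimes(d-k)}\big),\qquad\sin\alpha\,\big(\mathbf a_+^{\otimes(d-k)}-\mathbf a_-^{\otimes(d-k)}\big).$$
They are orthogonal and the first is longer, so step $k$ also keeps $\mathbf e_1$. The output is $\sigma\cos^d\!\alpha\;\mathbf e_1^{\otimes d}$, with squared error $\sigma^2(1-\cos^{2d}\alpha)=\psi_d$. For $R>1$, add $2\sigma\sum_{i=3}^{R+1}\mathbf e_i^{\otimes d}$ to both tensors.

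**(b)** Use the positions of Section 3.1 with $r=R$, $m=1$ and $D=\{i\}$, together with $(i,\dots,i)$. Any two positions still differ in at least two coordinates. For $0<\eta\le1$, assign the following values.

| | anchors | spokes | $(i,\dots,i)$ | decoy |
|---|---|---|---|---|
| $\mathcal T$ | $3$ | $\eta$ | $2$ | $0$ |
| $\mathcal W$ | $3$ | $\eta$ | $1$ | $\sqrt{1+2\eta^2}$ |

Then $\sigma^2=4+\eta^2$ and $\epsilon^2=2+2\eta^2$. Thus $\epsilon\le\rho\sigma$ for some $\eta>0$ that depends only on $\rho$. At every step, row $i$ has squared norm at most $1+\eta^2$ and is the unique shortest row. All $d$ spokes are therefore deleted, and the squared error is at least $d\eta^2\ge d\eta^2\epsilon^2/4$.

**(c)** Let $\mathbf v=(\mathbf e_1+\mathbf e_2)/\sqrt2$, $\mathcal T=\sigma\mathbf e_1^{\otimes d}$ and $\mathcal W=\mathcal T+\epsilon\mathbf v^{\otimes d}$. All unfoldings of $\mathcal W$ have the same $2\times2$ Gram matrix, which converges to $\sigma^2\mathbf e_1\mathbf e_1^\top+\epsilon^2\mathbf v\mathbf v^\top$. The limit has distinct eigenvalues, and neither $\mathbf e_1$ nor $\mathbf v$ is an eigenvector of it. So for large $d$, the leading unit eigenvector $\mathbf u_d$ has $|\langle\mathbf u_d,\mathbf e_1\rangle|$ and $|\langle\mathbf u_d,\mathbf v\rangle|$ bounded away from 1. The output has norm
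$$\left|\sigma\langle\mathbf u_d,\mathbf e_1\rangle^d+\epsilon\langle\mathbf u_d,\mathbf v\rangle^d\right|\longrightarrow0,$$
and the error tends to $\|\mathcal T\|=\sigma$. ∎

## 4. Conclusion

We have determined the optimal error factor of TSM for all orders and ranks at least three, and for rank one. We have also determined the exact radius and the exact error curve of its order-independent guarantee. Two cases remain open. One is the optimal constant at $R=2$, where we prove only the upper bound $C(d)$. The other is the local worst-case squared error for fixed $d\ge3$ and $R\ge2$, which we place between $\psi_d$ and $\psi_{d+1}$.

## A. Proofs of the Upper Bounds

For either method, let $\Pi_k\mathcal A=\mathcal A\times_1\mathbf P_1\cdots\times_k\mathbf P_k$, with $\Pi_0$ the identity. Put
$$\Pi=\Pi_d,\qquad Q_k=\Pi_{k-1}-\Pi_k,\qquad\mathcal T_k=\Pi_k\mathcal T.$$
Products in different modes commute, so $Q_1,\dots,Q_d,\Pi$ are mutually orthogonal projectors that sum to the identity. Also $\mathcal W_k=\Pi_k\mathcal W$ and $\widehat{\mathcal W}=\Pi\mathcal W$.

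For $\lambda>1$ and $\gamma=1-1/\lambda$, expanding both sides shows that any two vectors satisfy
$$\|\mathbf t\|^2-\lambda\|\mathbf w-\mathbf t\|^2=\gamma^{-1}\left(\|\mathbf w\|^2-\lambda\|\mathbf w-\gamma\mathbf t\|^2\right).\tag{1}$$

For a matrix $\mathbf X$, we write its top-$R$ truncated SVD as $\mathbf P\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\mathbf P=\mathbf U\mathbf U^\top$. We complete $\mathbf V$ to an orthogonal matrix $[\mathbf V,\mathbf V_\perp]$. Thus $\mathbf P^\perp\mathbf X\mathbf V=0$ and $\mathbf P\mathbf X\mathbf V_\perp=0$.

### A.1. A Matrix Inequality

**Lemma 1.** *Let $\mathbf X$ and $\mathbf Y$ have the same size, with $\operatorname{rank}\mathbf Y\le r$ and $1\le r\le R$. For every projector $\mathbf B$ and every $0<\gamma\le1$,*
$$\|\mathbf P^\perp\mathbf X\|^2\le\gamma^{-1}\|\mathbf P^\perp(\mathbf X-\gamma\mathbf Y)\|^2+\frac rR\,H,$$
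*where $H=\|\mathbf P(\mathbf X-\mathbf Y)\mathbf B\|^2+\gamma^{-1}\|\mathbf P(\mathbf X-\gamma\mathbf Y)\mathbf B^\perp\|^2$.*

*Proof.* We may assume $\operatorname{rank}\mathbf X>R$, since otherwise the left side is zero. Let $s=\sigma_R(\mathbf X)>0$. Choose $\mathbf F$ with $r$ orthonormal columns such that $\mathbf Y=\mathbf Y\mathbf F\mathbf F^\top$. Let $c_1,\dots,c_r\in[0,1]$ be the eigenvalues of $\mathbf F^\top\mathbf V\mathbf V^\top\mathbf F$, and set
$$g=\sum_{i=1}^r(1-c_i/\gamma)_+\le r.$$

*The discarded part.* Define
$$\mathbf M=\mathbf V_\perp^\top\mathbf X^\top\mathbf P^\perp\mathbf X\mathbf V_\perp,\qquad\mathbf G=\mathbf I-\mathbf V_\perp^\top\mathbf F\mathbf F^\top\mathbf V_\perp .$$
Then $0\preceq\mathbf M\preceq s^2\mathbf I$, $\operatorname{tr}\mathbf M=\|\mathbf P^\perp\mathbf X\|^2$, and
$$\|\mathbf P^\perp(\mathbf X-\gamma\mathbf Y)\|^2\ge\|\mathbf P^\perp\mathbf X(\mathbf I-\mathbf F\mathbf F^\top)\|^2=\operatorname{tr}(\mathbf M\mathbf G).$$
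The matrix $\mathbf I-\mathbf G$ has the same nonzero eigenvalues as $\mathbf F^\top\mathbf V_\perp\mathbf V_\perp^\top\mathbf F=\mathbf I-\mathbf F^\top\mathbf V\mathbf V^\top\mathbf F$. So the eigenvalues of $\mathbf G$ other than 1 are exactly the $c_i$ other than 1, with multiplicity. Since $\gamma\le1$, the positive eigenvalues of $\mathbf I-\mathbf G/\gamma$ sum to $g$. Hence
$$\|\mathbf P^\perp\mathbf X\|^2-\gamma^{-1}\|\mathbf P^\perp(\mathbf X-\gamma\mathbf Y)\|^2\le\operatorname{tr}\big(\mathbf M(\mathbf I-\mathbf G/\gamma)\big)\le s^2g.\tag{2}$$

*The retained part.* The matrix $\mathbf V^\top\mathbf F\mathbf F^\top\mathbf V$ has eigenvalues $c_1,\dots,c_r$ and $c_{r+1}=\dots=c_R=0$. Let $\mathbf o_1,\dots,\mathbf o_R$ be corresponding orthonormal eigenvectors. Let $\mathbf L$ be the matrix with rows $s\,\mathbf o_i^\top\boldsymbol\Sigma^{-1}\mathbf U^\top$. It has spectral norm at most 1, and $\mathbf L=\mathbf L\mathbf P$. Denoting the rows of $\mathbf L\mathbf X$ and $\mathbf L\mathbf Y$ by $\mathbf x_i$ and $\mathbf y_i$, we get
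$$H\ge\sum_{i=1}^Rh_i,\qquad h_i=\|(\mathbf x_i-\mathbf y_i)\mathbf B\|^2+\gamma^{-1}\|(\mathbf x_i-\gamma\mathbf y_i)\mathbf B^\perp\|^2 .$$
Here $\mathbf x_i=s\,\mathbf o_i^\top\mathbf V^\top$, so $\|\mathbf x_i\|^2=s^2$ and $\|\mathbf x_i\mathbf F\|^2=s^2c_i$. Expanding $h_i$, and using $\gamma\le1$ and then $\mathbf y_i=\mathbf y_i\mathbf F\mathbf F^\top$, gives
$$h_i\ge\|\mathbf x_i\|^2-2\langle\mathbf x_i,\mathbf y_i\rangle+\gamma\|\mathbf y_i\|^2\ge\|\mathbf x_i\|^2-\gamma^{-1}\|\mathbf x_i\mathbf F\|^2=s^2(1-c_i/\gamma).$$
Also $h_i\ge0$. Therefore $H\ge s^2(R-r+g)\ge s^2gR/r$, where the last step uses $g\le r$. Together with (2), this proves the lemma. ∎

### A.2. Proof of Proposition 1(a) and (b)

In part (a), take $r=R$. Put $\theta=r/R$, $\lambda=C(d\theta)^2$ and $\gamma=1-1/\lambda$, so that $d\theta=\gamma(\lambda-1)$. Define
$$\mathcal Z=\mathcal W-\gamma\mathcal T,\qquad\kappa=\|\Pi(\mathcal W-\mathcal T)\|^2,\qquad z_k=\|Q_k\mathcal Z\|^2,\qquad z=\sum_kz_k=\|\Pi^\perp\mathcal Z\|^2 .$$
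We have $\|\widehat{\mathcal W}-\mathcal T\|^2=\kappa+\|\Pi^\perp\mathcal T\|^2$ and $\epsilon^2=\kappa+\|\Pi^\perp(\mathcal W-\mathcal T)\|^2$. Applying (1) to $\Pi^\perp\mathcal W$ and $\Pi^\perp\mathcal T$ gives
$$\|\widehat{\mathcal W}-\mathcal T\|^2-\lambda\epsilon^2=\gamma^{-1}\left(\nu^2-d\theta\kappa-\lambda z\right).$$
It therefore suffices to prove
$$\nu^2\le d\theta\kappa+\lambda z.\tag{3}$$
Let $\mathbf B_k$ be the Kronecker product of the $\mathbf P_j$ with $j\ne k$, ordered so that $(\Pi\mathcal A)_{(k)}=\mathbf P_k\mathcal A_{(k)}\mathbf B_k$. It involves projectors computed after step $k$. This is allowed because Lemma 1 holds for every $\mathbf B$.

*TSM.* Apply Lemma 1 with $\mathbf X=(\mathcal W_{k-1})_{(k)}$, $\mathbf Y=(\mathcal T_{k-1})_{(k)}$ and $\mathbf B=\mathbf B_k$. The two matrices in $H$ are the unfoldings of $\Pi(\mathcal W-\mathcal T)$ and $(\Pi_k-\Pi)\mathcal Z$. Thus
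$$\|Q_k\mathcal W\|^2\le\frac{z_k}\gamma+\theta\Big(\kappa+\frac1\gamma\sum_{j>k}z_j\Big).$$
Summing over $k$ yields
$$\nu^2\le d\theta\kappa+\frac{1+(d-1)\theta}{\gamma}\,z=d\theta\kappa+\Big(\frac{1-\theta}\gamma+\lambda-1\Big)z .$$
The product $\theta\lambda=\theta\,C(d\theta)^2$ increases with $\theta$ and equals 1 at $\theta=1/(1+\sqrt d)$. The hypothesis therefore gives $\theta\ge1/\lambda$, that is, $1-\theta\le\gamma$. This proves (3).

*Truncated HOSVD.* Here $\theta=1$. Apply Lemma 1 with $\mathbf X=\mathcal W_{(k)}$, $\mathbf Y=\mathcal T_{(k)}$ and $\mathbf B=\mathbf B_k$. Since $\|\mathbf P_k^\perp\mathcal Z_{(k)}\|^2+\|\mathbf P_k\mathcal Z_{(k)}\mathbf B_k^\perp\|^2=z$, we get
$$\|Q_k\mathcal W\|^2\le\|\mathbf P_k^\perp\mathcal W_{(k)}\|^2\le\kappa+z/\gamma .$$
Summing over $k$ and using $d/\gamma=\lambda-1$ proves (3). ∎

### A.3. Proof of Proposition 1(c)

Let $\varphi=C(1)$ and $\lambda=\varphi^2=\varphi+1$, so that $\gamma=1/\varphi$. Define
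$$\Delta_k=\|\widehat{\mathcal W}-\mathcal T_k\|^2-\lambda\|\mathcal W_k-\mathcal T_k\|^2 .$$
Clearly $\Delta_d\le0$, and the claim is $\Delta_0\le0$. We show that $\Delta_k\le0$ implies $\Delta_{k-1}\le0$.

Let $\mathbf X=(\mathcal W_{k-1})_{(k)}$ have leading term $s_1\mathbf u_1\mathbf v_1^\top$ and second singular value $s_2$ (zero if there is none). Put $\mathbf X_2=\mathbf X-s_1\mathbf u_1\mathbf v_1^\top$. Write $(\mathcal T_{k-1})_{(k)}=\mathbf y\mathbf f^\top$ with $\|\mathbf f\|=1$, and let $c=\langle\mathbf v_1,\mathbf f\rangle$. Then
$$\|Q_k(\mathcal W-\gamma\mathcal T)\|^2\ge\|\mathbf X_2\|^2-\|\mathbf X_2\mathbf f\|^2,\qquad\|\mathbf X_2\mathbf f\|^2\le s_2^2(1-c^2),\qquad\|\mathbf X_2\|\ge s_2 .$$
By (1),
$$\Delta_{k-1}-\Delta_k=\|Q_k\mathcal T\|^2-\lambda\|Q_k(\mathcal W-\mathcal T)\|^2\le\varphi s_2^2(1-\lambda c^2).$$
If $\lambda c^2\ge1$, we are done.

Otherwise, put $a=s_1c$, so that $\Delta_{k-1}\le\Delta_k+\varphi(s_1^2-\lambda a^2)$. Let $\mathcal S$ be the unit tensor with $\mathcal S_{(k)}=\mathbf u_1\mathbf f^\top$. Then $\mathcal T_k=t\mathcal S$ for some real $t$, and $\langle\mathcal W_k,\mathcal S\rangle=a$. Put $p=\langle\widehat{\mathcal W},\mathcal S\rangle$. Since $\widehat{\mathcal W}=\Pi\mathcal W_k$,
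$$s_1^2-\|\widehat{\mathcal W}\|^2=\|\mathcal W_k-\widehat{\mathcal W}\|^2\ge(a-p)^2 .$$
Substituting $\Delta_k=\|\widehat{\mathcal W}\|^2-2tp+t^2-\lambda(s_1^2-2ta+t^2)$, we obtain
$$\Delta_{k-1}\le-(a-p)^2-2tp-\varphi(t-\varphi a)^2=-\Big(a+\frac p\varphi\Big)^2-\varphi\Big(t-\varphi a+\frac p\varphi\Big)^2\le0 .\qquad∎$$

### A.4. Proof of Proposition 2

We need an angle bound of the same type as the $\sin\theta$ theorem (Wedin, 1972), valid on the whole ball.

**Lemma 2.** *Suppose that $\operatorname{rank}\mathbf Y=R$ and $2\|\mathbf X-\mathbf Y\|^2<\sigma_R(\mathbf Y)^2$. Then the largest principal angle $\vartheta$ between the span of $\mathbf V$ and the row space of $\mathbf Y$ is less than $\pi/4$.*

*Proof.* Suppose that $s=\sin\vartheta\ge c=\cos\vartheta$. Take unit principal vectors $\mathbf f$ in the row space of $\mathbf Y$ and $\mathbf g$ in the span of $\mathbf V$. Their projections onto the other space are $c\mathbf g$ and $c\mathbf f$, respectively. Write $\mathbf f=c\mathbf g+s\mathbf h$, where $\mathbf h$ is a unit vector in the span of $\mathbf V_\perp$. The unit vector $\mathbf f'=s\mathbf g-c\mathbf h=(\mathbf g-c\mathbf f)/s$ is orthogonal to the row space of $\mathbf Y$.

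We have $\mathbf X\mathbf g\perp\mathbf X\mathbf h$ and $\|\mathbf X\mathbf g\|\ge\|\mathbf X\mathbf h\|$. Since $s\ge c$, it follows that $\|\mathbf X\mathbf f\|\le\|\mathbf X\mathbf f'\|=\|(\mathbf X-\mathbf Y)\mathbf f'\|$. Hence
$$\sigma_R(\mathbf Y)\le\|\mathbf Y\mathbf f\|\le\|(\mathbf X-\mathbf Y)\mathbf f\|+\|(\mathbf X-\mathbf Y)\mathbf f'\|\le\sqrt2\,\|\mathbf X-\mathbf Y\|,$$
which is a contradiction. ∎

To prove the proposition, define
$$x_k=\|\mathcal W_k-\mathcal T_k\|^2,\qquad\tau_k=\|Q_k\mathcal T\|^2,\qquad y_k=\sigma^2-\sum_{j\le k}\tau_j .$$
Passing from $\mathcal T_{k-1}$ to $\mathcal T_k$ multiplies each unfolding by a projector on the left or on the right. One of its two Gram matrices therefore decreases by a positive semidefinite matrix of trace $\tau_k$. Weyl's inequality gives
$$\sigma_R\big((\mathcal T_k)_{(j)}\big)^2\ge y_k\qquad\text{for all }j,k.\tag{4}$$

*Step 1: $y_k>2x_k$ for all $k$.* This holds at $k=0$. Assume it at $k-1$, and let $\mathbf X=(\mathcal W_{k-1})_{(k)}$ and $\mathbf Y=(\mathcal T_{k-1})_{(k)}$. By (4), Lemma 2 applies and gives an angle $\vartheta_k<\pi/4$. The rows of $\mathbf P^\perp\mathbf Y$ lie in the row space of $\mathbf Y$, so
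$$x_{k-1}-x_k=\|\mathbf P^\perp(\mathbf X-\mathbf Y)\|^2\ge\|\mathbf P^\perp\mathbf Y\mathbf V\|^2\ge\tau_k\cos^2\vartheta_k\ge\tau_k/2 .\tag{5}$$
Therefore $y_k-2x_k\ge y_{k-1}-2x_{k-1}>0$.

*Step 2: a sharper angle bound.* Put $u_k=1-2x_k/y_k\in(0,1]$. By (4), $\sigma_R(\mathbf P\mathbf Y)^2\ge y_k>0$, so $\mathbf P\mathbf Y$ has the same row space as $\mathbf Y$. Hence $x_k\ge\|\mathbf P\mathbf Y\mathbf V_\perp\|^2\ge y_k\sin^2\vartheta_k$, that is,
$$\sin^2\vartheta_k\le(1-u_k)/2 .\tag{6}$$
Inserting this into (5) gives
$$y_{k-1}u_{k-1}=y_k+\tau_k-2x_{k-1}\le y_k+\tau_k-2x_k-\tau_k(1+u_k)=(y_k-\tau_k)u_k .$$
Set $q_k=(y_k-\tau_k)/y_{k-1}$. Then $u_{k-1}\le q_ku_k$, so $q_k\in(0,1]$. Also $y_k=y_{k-1}(1+q_k)/2$.

*Step 3: summing over the modes.* Let $v_0=u_0$ and $v_k=u_0/(q_1\cdots q_k)$. Step 2 gives $v_k\le u_k$. The relation $y_{k-1}v_{k-1}=(y_k-\tau_k)v_k$ can be rewritten as
$$\tau_k(1-v_k)=y_{k-1}(1+v_{k-1})-y_k(1+v_k).$$
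Using (6) and telescoping, we obtain
$$\sum_{k=1}^d\tau_k\sin^2\vartheta_k\le\sigma^2-\epsilon^2-\sigma^2\,\frac{1+v_d}2\prod_{k=1}^d\frac{1+q_k}2 .$$
The $d+1$ positive numbers $q_1,\dots,q_d,v_d$ have product $u_0=1-2\epsilon^2/\sigma^2$. By convexity of $t\mapsto\log(1+e^t)$,
$$\frac{1+v_d}2\prod_{k=1}^d\frac{1+q_k}2\ge\left(\frac{1+u_0^{1/(d+1)}}2\right)^{d+1}.$$
Consequently $\sum_k\tau_k\sin^2\vartheta_k\le\psi_{d+1}-\epsilon^2=\delta^2$.

*Step 4: the error.* At step $k$,
$$\langle Q_k\mathcal W,Q_k\mathcal T\rangle=\langle\mathbf P^\perp\mathbf X\mathbf V_\perp,\mathbf P^\perp\mathbf Y\mathbf V_\perp\rangle\le\|Q_k\mathcal W\|\sqrt{\tau_k}\,\sin\vartheta_k .$$
By the Cauchy–Schwarz inequality, these terms sum to at most $\nu\delta$. Hence
$$\|\widehat{\mathcal W}-\mathcal T\|^2=\epsilon^2-\nu^2+2\langle\Pi^\perp\mathcal W,\Pi^\perp\mathcal T\rangle\le\epsilon^2-\nu(\nu-2\delta)\le\epsilon^2+\delta^2=\psi_{d+1}.$$
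Moreover,
$$\delta^2\le\psi_\infty-\epsilon^2=\tfrac12\big(\sigma-\sqrt{\sigma^2-2\epsilon^2}\big)^2\le2\epsilon^4/\sigma^2,$$
so $\nu^2\ge8\epsilon^4/\sigma^2$ implies $\nu\ge2\delta$.

Finally, if $d=2$ or $R=1$, the mode-$d$ rank of $\mathcal W_{d-1}$ is at most $R^{d-1}=R$. Then $\widehat{\mathcal W}=\Pi_{d-1}\mathcal W$, and the same argument with $d-1$ steps gives $\psi_d$ in place of $\psi_{d+1}$. ∎
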